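\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Erd\H{o}s Discrepancy Problem Modulo $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
By the Erd\H{o}s discrepancy theorem, no infinite $\pm1$ sequence has uniformly bounded sums on homogeneous arithmetic progressions. Bounded sums become possible if the sequence has an odd period $n$ and its terms at the multiples of $n$ are replaced by $0$. Le Bras, Gomes and Selman used such periodic blocks to build long sequences of small discrepancy, and found examples with $n\le 81$ by computer. We determine the least discrepancy $\cD(n)$ of a block, up to lower-order factors, for every odd $n\ge3$. We prove that $\cD(n)=F(n)^{1+o(1)}$, where $F(n)$ is the sum of $k+\sqrt{kp}$ over the prime powers $p^k$ exactly dividing $n$. In particular, $\cD(n)\ge(\log n)^{1-o(1)}$ for all odd $n$, and the exponent $1$ is optimal. It follows that the largest modulus admitting a block of discrepancy at most $C$ is $\exp(C^{1+o(1)})$, and that there are $\exp(C^{2/3+o(1)})$ such moduli.
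\end{abstract}

\section{Introduction}

A discrepancy problem asks how evenly a single two-coloring can split every set of a given family. In the problem of Erd\H{o}s \cite{erdos}, the sets are the homogeneous arithmetic progressions $(d,2d,\dots,md)$, and the discrepancy of a $\pm1$ sequence $x$ is the supremum of $|\sum_{i=1}^m x_{id}|$.

Konev and Lisitsa \cite{kl} showed that the longest sequence of discrepancy $2$ has $1160$ terms, and Tao \cite{tao} proved that every infinite sequence has infinite discrepancy. The rate of growth is much less well understood. A Dirichlet character modified at one prime has discrepancy of order $\log N$ on its first $N$ terms \cite{bcc}. Klurman, Mangerel, Pohoata and Ter\"av\"ainen \cite{kmpt} proved that no fixed $\pm1$-valued modified character achieves $o(\log N)$.

Le Bras, Gomes and Selman \cite{lgs} proposed a construction that needs no multiplicativity. A fixed block of $n-1$ signs is repeated periodically, and a shorter sequence is written in the positions $n,2n,3n,\dots$. This multiplies the length by $n$ and raises the discrepancy by at most the \emph{discrepancy mod $n$} of the block (Definition~\ref{def:block}). They found blocks of discrepancy $1$ for some moduli up to $9$, and of discrepancy $2$ for some moduli up to $81$. Their computations suggest the following question.

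\begin{question}
What is the least discrepancy $\cD(n)$ of a block modulo $n$? In particular, can a well-chosen modulus make $\cD(n)$ much smaller than $\log n$?
\end{question}

Tao's theorem implies that $\cD(n)\to\infty$. The closest quantitative work concerns the family of \emph{all} arithmetic progressions in $\Z_n$. For prime $n$ its discrepancy has order $\sqrt n$, by results of Hebbinghaus and Srivastav \cite{hs} and of Fox, Xu and Zhou \cite{fxz}. The latter authors also determined it up to a factor $n^{o(1)}$ for every $n$, and it is always at least $n^{1/3-o(1)}$. Blocks behave differently, since $\cD(3^k)\le k$. We know of no earlier asymptotic study of $\cD(n)$ for general $n$. Our answer is expressed in terms of
\[
F(n)=\sum_{p^k\,\|\,n}\big(k+\sqrt{kp}\,\big).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every odd $n\ge3$ and $F=F(n)$,
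\[
F\exp\big(-c\sqrt{\log F}\big)\ \le\ \cD(n)\ \le\ cF(\log F)^{5/2}.
\]
\end{theorem}

The construction of \cite{lgs} gives $\cD(n_1n_2)\le\cD(n_1)+\cD(n_2)$. Theorem~\ref{thm:main} shows that this is a nearly optimal way to combine powers of distinct primes. For a repeated prime, the inequality can be far from tight: $\cD(p^p)=p^{1+o(1)}$, whereas $p\,\cD(p)=p^{3/2+o(1)}$.

\begin{corollary}\label{cor:log}
For odd $n\to\infty$ we have $\cD(n)\ge(\log n)^{1-o(1)}$. The same lower bound holds for the discrepancy of every $\pm1$ sequence $x$ of length at least $n^2$ such that $x_i=x_{i\bmod n}$ whenever $n\nmid i$.
\end{corollary}

The condition on $x$ is the periodicity streamliner of \cite{lgs}. We also obtain the asymptotic size of the lists of moduli that were begun there.

\begin{corollary}\label{cor:count}
As $C\to\infty$, the set of odd $n\ge3$ with $\cD(n)\le C$ has $\exp(C^{2/3+o(1)})$ elements. Its largest element is $\exp(C^{1+o(1)})$, and its largest squarefree element is $\exp(C^{2/3+o(1)})$.
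\end{corollary}

Several of our tools adapt known ideas. Lemma~\ref{lem:sparse} is an analogue, for periodic functions, of the results of Cassels \cite{cassels} and Loxton \cite{loxton} that small cyclotomic integers are sums of few roots of unity. The dichotomy behind Lemma~\ref{lem:one} is in the spirit of the Friedgut--Kalai--Naor theorem \cite{fkn}. The use of Riesz products for discrepancy goes back to Hal\'asz \cite{halasz}. The extraction of a linear term at logarithmic cost follows ideas of M\'ela \cite{mela} and of Nisan and Szegedy \cite{ns}.

Section~\ref{sec:form} defines the problem and expands a block over residue classes. Section~\ref{sec:structure} describes the structure that small discrepancy forces on this expansion. Section~\ref{sec:rule} gives the construction for the upper bound, and Section~\ref{sec:results} proves the lower bound and the corollaries.

\section{Problem Formulation}\label{sec:form}

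All moduli are odd. The letter $c$ denotes positive absolute constants that may change from line to line, and implied constants are absolute. We write $e(\theta)=\exp(2\pi i\theta)$. As usual, $\varphi$ and $\mu$ are the functions of Euler and M\"obius, while $\tau$ and $\omega$ count divisors and distinct prime factors. For a function $y$ on $\Z_n$, let $S_y(d,m)=\sum_{i=1}^m y(id)$.

\begin{definition}[Discrepancy mod $n$ \cite{lgs}]\label{def:block}
A \emph{block} modulo $n$ is a function $y$ on $\Z_n$ that vanishes at $0$, takes the values $\pm1$ elsewhere, and sums to $0$ on every subgroup. Its discrepancy is $\max_{d,m}|S_y(d,m)|$. The least discrepancy of a block modulo $n$ is denoted by $\cD(n)$.
\end{definition}

The condition on subgroups says exactly that $S_y$ is bounded. It holds whenever $y(-x)=-y(x)$, so blocks exist and $1\le\cD(n)<n/2$ for $n\ge3$. By M\"obius inversion, a block also sums to $0$ on each set $\{x:\gcd(x,n)=g\}$. Restricting a block to a subgroup shows that
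\begin{equation}\label{eq:mono}
\cD(N)\le\cD(n)\qquad\text{whenever }N\mid n .
\end{equation}

A \emph{class} is a subset $v=(z\bmod q)$ of $\Z_n$ with $q\mid n$. Its \emph{modulus} is $q(v)=q$ and its \emph{order} is $f(v)=q/\gcd(z,q)$. Thus the classes of order $1$ are the subgroups.

For $w:\Z_n\to\mathbb{R}$ and $\theta\in\frac1n\Z/\Z$, let $\hat w(\theta)=\E_x\,w(x)e(-\theta x)$. We define the \emph{coefficient} of $w$ at $v=(z\bmod q)$ and the \emph{energy} of $w$ by
\[
w[v]=\sum_{a\in\Z_q^*}\hat w(a/q)\,e(az/q),\qquad
Q(w)=\sum_v w[v]^2=\sum_{q\mid n}q\sum_{a\in\Z_q^*}|\hat w(a/q)|^2 .
\]
The coefficients are real, and $w=\sum_v w[v]\one_v$.

When $n=p^k$, the classes form a $p$-ary tree under inclusion, and we write $v^-$ for the parent of $v$. In this case $w[v]$ is the mean of $w$ on $v$ minus its mean on $v^-$. Here and below, terms involving the parent of the root are omitted. For general $n$, the Chinese remainder theorem writes a class $v$ as a product of classes $v_p$, one from each tree. The functional $w\mapsto w[v]$ is then the tensor product of the functionals for the $v_p$. In particular, if $v$ has order $1$, then $w[v]$ is a combination of means on subgroups, so $y[v]=0$ for every block $y$.

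Let $y$ be a block of discrepancy $D$. For $a\in\Z_n^*$ and $m\in\Z_n$, put $\Psi(a,m)=S_y(a^{-1},m)$, so that $|\Psi|\le D$. Summing geometric series gives
\begin{equation}\label{eq:psi}
\Psi(a,m)=\sum_{\theta\ne0}\hat y(a\theta)\,\frac{e(\theta m)-1}{1-e(-\theta)} .
\end{equation}
We take $a$ and $m$ to be uniform and independent. For $v=(z\bmod q)$ with $q>1$, let $\chi_v(a,m)=e((az-m)/q)$. Then \eqref{eq:psi} yields
\begin{equation}\label{eq:corr}
\E\,\Psi\chi_v=\frac{y[v]}{\varphi(q)\,(1-e(-1/q))},
\end{equation}
and the denominator has absolute value at most $2\pi$. Moreover, Parseval's identity in $m$ gives $D^2\ge\sum_{q\mid n,\,q>1}(q/2\pi)^2\,\E_a|\hat y(a/q)|^2$. Therefore
\begin{equation}\label{eq:energy}
Q(y)\le40D^2 .
\end{equation}

\section{Structure of the Solutions}\label{sec:structure}

We first show that an integer-valued function of small energy is a signed sum of few classes.

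\begin{lemma}\label{lem:sparse}
There is an absolute constant $c_0$ with the following property. For $0<\varepsilon\le1$, every $w:\Z_n\to\Z$ can be written as $\sum_v b_v\one_v$ with integers $b_v$ such that
\[
\sum_v|b_v|\le Q(w)^{1+\varepsilon}\prod_{p\mid n}\kappa_p,\qquad
\kappa_p=\begin{cases}1+c_0/(\varepsilon p)&\text{if }p^{\varepsilon/2}\ge c_0/\varepsilon,\\ c_0&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
We use induction on $\omega(n)$. For $n=1$, the claim is that $|w|\le|w|^{2+2\varepsilon}$ for an integer $w$. Now let $n=p^kn'$ with $p\nmid n'$, and let $w\ne0$. View $w$ as a map $W$ from $\Z_{p^k}$ to the Hilbert space of real functions on $\Z_{n'}$, with squared norm $Q(\cdot)/Q(w)$. The numbers $d_v=\|W[v]\|$, indexed by the classes of $\Z_{p^k}$, satisfy $\sum d_v^2=1$. Let $v_0$ maximize $d_v$, and put $s=(1-d_{v_0}^2)^{1/2}$.

In each class $v$, choose a point $x_v$ at which $W$ is closest to its mean on $v$, and let $\alpha_v$ be the distance. For $x\in v$, the difference between $W(x)$ and this mean is $\sum_{x\in u\subsetneq v}W[u]$. Take $x$ uniform in $v\setminus v_0$ if $v_0\subsetneq v$, and uniform in $v$ otherwise. Then $v_0$ never occurs in the sum, and a class lying $i$ levels below $v$ occurs with probability at most $2p^{-i}$. The Cauchy--Schwarz inequality with weights $2^{-i}$ gives
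\[
\alpha_v^2\le2\sum_{i\ge1}(2/p)^i\sum_{\substack{u\ne v_0\\ u\text{ is $i$ levels below }v}}d_u^2,
\qquad\text{and so}\qquad \sum_v\alpha_v^2\le\frac{12s^2}{p}.
\]

The functions $W_v=W(x_v)-W(x_{v^-})$ are integer-valued, and $W=\sum_v\one_vW_v$ by telescoping. We have $\|W_v\|\le d_v+\beta_v$, where $\beta_v=\alpha_v+\alpha_{v^-}$ satisfies $\beta_v\le5s/\sqrt p$ and $\sum\beta_v^2\le32s^2$. Next,
\[
\sum_v d_v^{2+2\varepsilon}\le(1-s^2)^\varepsilon\le1-\varepsilon s^2,\qquad
\|W_v\|^{2+2\varepsilon}\le d_v^{2+2\varepsilon}+4\beta_v(d_v+\beta_v)^{1+2\varepsilon}.
\]
For $v=v_0$, the last term is $O(s/\sqrt p)$. For $v\ne v_0$, it is at most $4\beta_v^\varepsilon(d_v+\beta_v)^{2+\varepsilon}=O(p^{-\varepsilon/2})(d_v+\beta_v)^2$, and these terms add up to $O(p^{-\varepsilon/2}s^2)$. Hence
\[
\sum_v\|W_v\|^{2+2\varepsilon}\le1-\varepsilon s^2+O\big(s/\sqrt p+p^{-\varepsilon/2}s^2\big)\le\kappa_p
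\]
if $c_0$ is large enough. Applying the induction hypothesis to each $W_v$ completes the proof. \qed
\end{proof}

It is convenient to measure all sizes by one sufficiently large parameter $X$. We write $\ell=\log X$ and consider the assumption
\begin{equation}\label{eq:ass}
F(n)\le X,\qquad y\text{ is a block modulo $n$ of discrepancy }D\le X .
\end{equation}
Under \eqref{eq:ass}, we have $\log n\le X^2$ and every prime factor of $n$ is at most $X^2$. By Mertens' theorem, $\prod_{p\mid n}(1+O(1/p))\le\ell^{O(1)}$.

Lemma~\ref{lem:sparse} with $\varepsilon=1$ and \eqref{eq:energy} now express $y$ as a signed sum of at most $X^4\ell^{O(1)}$ classes. For $v=(z\bmod q)$, the Fourier coefficient of $\one_v$ at $a\theta$ is $e(-az\theta)/q$ if $q\theta=0$, and is $0$ otherwise. Substituting in \eqref{eq:psi}, each class contributes exponentials whose coefficients have total absolute value $O(\log n)$. Thus \eqref{eq:ass} implies
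\begin{equation}\label{eq:wiener}
\Psi(a,m)=\sum_j\gamma_j\,e(a\xi_j+m\theta_j),\qquad \xi_j,\theta_j\in\tfrac1n\Z/\Z,\qquad \sum_j|\gamma_j|\le X^7 .
\end{equation}

The next lemma shows that the coefficients of a block cannot avoid any scale between $1$ and $n$. The reason is parity.

\begin{lemma}\label{lem:parity}
For every block $y$ modulo $n$ and every real $L$ with $1\le L<n$,
\[
\sum_{v:\ q(v)/f(v)\le L<q(v)}\frac{3^{\omega(f(v))}}{f(v)}\,|y[v]|\ \ge\ 1 .
\]
\end{lemma}

\begin{proof}
Choose $a\in\Z_n^*$ uniformly. For $g\mid n$, define $x_g\in\Z_n$ by requiring $x_g\equiv p^ia\pmod{p^k}$ whenever $p^k\,\|\,n$ and $p^i\,\|\,g$, where $i\ge0$. Then $x_g$ is uniform among the residues with $\gcd(x_g,n)=g$. Consider the linear functional
\[
T(w)=\sum_{h\mid n,\ h\le L}\ \sum_{g\mid h}\mu(h/g)\,w(x_g).
\]
The values $y(x_g)$ that occur are odd, because $g<n$. Hence $T(y)\equiv T(1)=1\pmod2$, and $|T(y)|\ge1$.

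Let $v$ have modulus $q$ and order $f$, and put $g_0=q/f$. We claim that
\[
\sum_{g\mid h}\mu(h/g)\one_v(x_g)=\begin{cases}\mu(h/g_0)\,\one_v(x_{g_0})&\text{if }g_0\mid h\mid q,\\0&\text{otherwise.}\end{cases}
\]
Both sides factor over the primes, so we may assume that $n$ is a prime power. If $f=1$, then $x_g\in v$ exactly when $q\mid g$. If $f>1$, then $x_g\in v$ is possible only for $g=g_0$. The claim follows in both cases.

Thus $T(\one_v)=\one_v(x_{g_0})\sum_{d\mid f,\ g_0d\le L}\mu(d)$. For $f>1$, this vanishes unless $g_0\le L<q$, and its expected absolute value is at most $2^{\omega(f)}/\varphi(f)\le3^{\omega(f)}/f$. For $f=1$, we have $y[v]=0$. The lemma follows by taking expectations in $1\le\sum_v|y[v]|\,|T(\one_v)|$. \qed
\end{proof}

The sum in Lemma~\ref{lem:parity} might consist of many tiny terms. Integrality forces a large coefficient at a nearby scale. Let
\[
\tau_*=\max\{\tau(f):\ f\mid n,\ f\le X^8\}.
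\]

\begin{lemma}\label{lem:large}
Assume \eqref{eq:ass}. For every $1\le L<n$, there is a class $u$ with $|\log(q(u)/L)|\le8\ell^2$ and $|y[u]|\ge\ell^{-c}\tau_*^{-4}$.
\end{lemma}

\begin{proof}
First consider the tree of one prime $p$. For a class $v$, let $Z_v(w)=w(x)-w(x')$, where $x\in v$ and $x'\in v^-$ are uniform and independent. Put $\pi(v,u)=q(v)/q(u)$ if $u\subsetneq v$, and $\pi(v,u)=0$ otherwise. By orthogonality of martingale differences, the variance of $w$ on $v$ is $\sum_u\pi(v,u)w[u]^2$. Therefore
\begin{equation}\label{eq:moments}
\E Z_v(w)=w[v],\qquad \E Z_v(w)^2=\sum_u\cK(v,u)\,w[u]^2,
\end{equation}
where $\cK(v,u)=\one_{u=v}+\pi(v,u)+\pi(v^-,u)$.

For general $n$, let $Z_v$ be the tensor product of independent functionals $Z_{v_p}$, and let $\cK(v,u)=\prod_p\cK(v_p,u_p)$. Identities between linear or bilinear forms are preserved by tensor products, so \eqref{eq:moments} still holds. Since $Z_v(y)$ is an integer, $|Z_v(y)|\le Z_v(y)^2$. This gives
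\begin{equation}\label{eq:reverse}
|y[v]|\le\sum_u\cK(v,u)\,y[u]^2 .
\end{equation}

We sum \eqref{eq:reverse} with weights. Let $\delta=1/(2\ell)$, so that $p^\delta<3$ for $p\mid n$, and define
\[
\sigma(v)=3^{\omega(f(v))}f(v)^{\delta-1},\qquad \lambda(v)=\min\big(q(v)/L,\ L/q(v)\big)^\delta .
\]
The classes in Lemma~\ref{lem:parity} satisfy $\lambda(v)\ge f(v)^{-\delta}$, so $\Sigma:=\sum_v\lambda(v)\sigma(v)|y[v]|\ge1$. If $\cK(v,u)\ne0$, then $q(v)\mid q(u)$, and hence $\lambda(v)\le\lambda(u)(q(u)/q(v))^\delta$.

In the tree of $p$, let $u$ have order $p^r$. Its ancestor $v$ lying $i$ levels higher has order $p^{\max(r-i,0)}$, so $\sigma(v)\le p^{(1-\delta)\min(i,r)}\sigma(u)$. The sum of $\sigma$ over the children of any class $v$ is at most $(1+3p^\delta)\sigma(v)\le10\sigma(v)$. Consequently,
\begin{align*}
\sum_v\cK(v,u)\frac{\sigma(v)}{\sigma(u)}\Big(\frac{q(u)}{q(v)}\Big)^\delta
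&\le1+11\sum_{i\ge1}p^{(1-\delta)(\min(i,r)-i)}\\
&=1+11r+O(1/p)\ \le\ (r+1)^4\big(1+O(1/p)\big).
\end{align*}
Multiplying over the primes and using \eqref{eq:reverse}, we obtain
\begin{equation}\label{eq:sigma}
\Sigma\le\ell^{c}\sum_u\lambda(u)\sigma(u)\tau(f(u))^4\,y[u]^2 .
\end{equation}

The divisor bound gives $\sigma(u)\tau(f(u))^4=O(f(u)^{-1/2})$. By \eqref{eq:energy}, the classes with $\lambda(u)f(u)^{-1/2}<X^{-4}$ therefore contribute at most $1/2$ to the right side of \eqref{eq:sigma}. Every other class has $f(u)\le X^8$ and $|\log(q(u)/L)|\le8\ell^2$. If all of them had $\ell^c\tau_*^4|y[u]|\le1/3$, then \eqref{eq:sigma} would give $\Sigma\le1/2+\Sigma/3$. This contradicts $\Sigma\ge1$. \qed
\end{proof}

For a large prime $p$, we need about $p$ large coefficients that share one modulus. Here we use the fact that a block takes only two nonzero values.

\begin{lemma}\label{lem:one}
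Let $P$ be sufficiently large, and let $n=(p_1\cdots p_K)^k$, where $k\le P$ and the $p_i$ are distinct primes in $[P,2P)$. Let $y$ be a block modulo $n$ of discrepancy $D\le K\sqrt{kP}/(\log P)^4$. Then at least three quarters of the pairs $(p,j)$ with $p\mid n$ and $0\le j<k$ have the following property. There is a divisor $q$ of $n$ with $p^{j+1}\,\|\,q$ such that at least $0.4(p-1)$ of the numbers
\[
y[zq/p\bmod q],\qquad 1\le z<p,
\]
differ from their average by at least $0.8$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sparse} with $\varepsilon=2\log\log P/\log P$. We have $P^{\varepsilon/2}=\log P\ge c_0/\varepsilon$, and $K=O(P/\log P)$ by Chebyshev's bound. Thus $\prod\kappa_p=O(1)$. Also $Q(y)^\varepsilon\le(40P^4)^\varepsilon=O((\log P)^8)$. Hence $y=\sum_u b_u\one_u$ with integers $b_u$ satisfying
\[
\sum_u|b_u|=O\big(D^2(\log P)^8\big)=O\big(KkP^2/\log P\big).
\]

\emph{Step 1: choice of the pairs.} The \emph{branches} of $(p,j)$ are the $p-1$ classes $\nu=(zp^j\bmod p^{j+1})$ of $\Z_{p^k}$ with $1\le z<p$. A class $u$ of $\Z_n$ \emph{lies under} $\nu$ if $u_p\subseteq\nu$. The \emph{load} of $\nu$ is
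\[
\sum_{u\text{ under }\nu}|b_u|\,\rho_p(u),\qquad
\rho_p(u)=\begin{cases}1/P&\text{if }f(u)=p,\\(p-1)/\varphi(f(u))&\text{otherwise.}\end{cases}
\]
A class $u$ lies under exactly one branch for each prime dividing $f(u)$. If $f(u)$ has $r\ge2$ prime factors counted with multiplicity, then $\rho_p(u)\le(P-1)^{1-r}$. So $u$ contributes at most $3|b_u|/P$ to the total load, which is therefore $O(KkP/\log P)$.

Call a branch \emph{good} if its load is at most $0.01$. For large $P$, at least three quarters of the pairs $(p,j)$ have at least $0.99(p-1)$ good branches. Fix such a pair, and write $\Z_n=\Z_{p^k}\times\Z_{n'}$.

\emph{Step 2: a dichotomy.} The classes of order $p$ under a branch $\nu$ are the classes $\nu\times(0\bmod h)$ with $h\mid n'$. Denote their integers $b_u$ by $b(\nu,h)$, and put $s(\nu,g)=\sum_{h\mid g}b(\nu,h)$ for $g\mid n'$.

Fix $g$. Choose $x$ uniformly in $\nu$ and, independently, choose $x'\in\Z_{n'}$ uniformly subject to $\gcd(x',n')=g$. A class $u$ containing $(x,x')$ either has $f(u_p)=1$ or lies under $\nu$. The classes of the first kind contribute to $y(x,x')$ an integer $R(x')$ that depends on neither $\nu$ nor $x$. The classes of order $p$ under $\nu$ contribute $s(\nu,g)$. Any other class $u$ under $\nu$ contains $(x,x')$ with probability at most $\rho_p(u)$. Hence, for every good $\nu$,
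\begin{equation}\label{eq:dict}
\Pr\big[\,y(x,x')=R(x')+s(\nu,g)\,\big]\ge0.99 .
\end{equation}

Call $g$ \emph{active} if $R(x')$ takes one value $R_0$ with probability at least $0.98$. The divisor $g=n'$ is active, since then $x'=0$. Suppose that two good branches have $s(\nu_1,g)>s(\nu_2,g)$. By \eqref{eq:dict}, both numbers $R(x')+s(\nu_i,g)$ lie in $\{\pm1\}$ with probability at least $0.98$, and in that event $R(x')=1-s(\nu_1,g)$. So if $g$ is not active, then $s(\cdot,g)$ is constant on the good branches.

Now let $g$ be active. For good $\nu$, we have $y(x,x')=R_0+s(\nu,g)$ with probability at least $0.97$. Thus $R_0+s(\nu,g)$ is a sign, and it is within $0.06$ of $\E\,y(x,x')$. These expectations add up to $0$ over all $p-1$ branches, because $y$ sums to $0$ on the residues whose gcd with $n$ is $p^jg$. The signs of the good branches therefore have a sum of absolute value at most $0.07(p-1)$. It follows that $s(\cdot,g)$ takes exactly two values on the good branches. They differ by $2$, and each is taken at least $0.4(p-1)$ times.

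From now on, let $g$ be the smallest active divisor of $n'$. Since $b(\nu,g)=\sum_{h\mid g}\mu(g/h)s(\nu,h)$, the functions $b(\cdot,g)$ and $s(\cdot,g)$ differ by a constant on the good branches.

\emph{Step 3: return to the coefficients.} Let $q=p^{j+1}g$ and $v_\nu=\nu\times(0\bmod g)$. The $v_\nu$ are the classes of modulus $q$ and order $p$, that is, the classes in the statement. Write $u=u_p\times u'$. All the branches have the same parent, so
\[
y[v_\nu]=A+\sum_{u\text{ under }\nu}b_u\,\frac{p}{f(u_p)}\,\one_{u'}[0\bmod g],
\]
where $A$ does not depend on $\nu$. For $u=v_\nu$, the factor multiplying $b_u$ is $\varphi(g)/g\ge1-K/P\ge0.9$.

For every other $u$, this factor has absolute value at most $\rho_p(u)$. To see this, let $v$ be a subgroup in the tree of a prime $p'\mid n'$. The class $u_{p'}$ fills at most a fraction $1/f(u_{p'})$ of any subgroup, so $|\one_{u_{p'}}[v]|\le1/f(u_{p'})$. The factor is thus at most $p/f(u)\le(p-1)/\varphi(f(u))$ in absolute value, which settles the case $f(u)\ne p$. The case $f(u)=p$ follows because $|\one_{u_{p'}}[v]|\le1/p'$ when $u_{p'}$ is a subgroup different from $v$.

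Hence $y[v_\nu]$ is within $0.01$ of $A+b(\nu,g)\varphi(g)/g$ for every good $\nu$. The numbers $y[v_\nu]$ therefore include two groups, each of size at least $0.4(p-1)$, separated by a gap of at least $1.78$. One of these groups is at distance at least $0.8$ from the average. \qed
\end{proof}

\section{Construction Rule}\label{sec:rule}

We first recall the rule of \cite{lgs}, in the form that combines two blocks. Given blocks $y_1$ modulo $n_1$ and $y_2$ modulo $n_2$, define $y$ on $\Z_{n_1n_2}$ by $y(x)=y_1(x)$ if $n_1\nmid x$, and $y(x)=y_2(x/n_1)$ otherwise. With $g=\gcd(d,n_1)$, we have
\[
S_y(d,m)=S_{y_1}(d,m)+S_{y_2}\big(d/g,\lfloor mg/n_1\rfloor\big).
\]
So $y$ is a block, and
\begin{equation}\label{eq:sub}
\cD(n_1n_2)\le\cD(n_1)+\cD(n_2).
\end{equation}

For a prime power, we improve on \eqref{eq:sub} by choosing a block modulo $p$ whose large sums are concentrated on few common differences. We then dilate it differently at each level, so that no common difference is bad at many levels.

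\begin{proposition}\label{prop:upper}
For every odd prime $p$ and $k\ge1$, $\cD(p^k)\le c\,(k+\sqrt{kp})(\log p)^{5/2}$.
\end{proposition}

\begin{proof}
Let $b=\min(k,(p-1)/2)$. Cut $\{1,\dots,(p-1)/2\}$ into at most $p/b$ intervals of length at most $b$, and give each interval an independent random sign. Extend this to a block $h$ modulo $p$ by $h(-x)=-h(x)$. For $0<|r|<p/2$, an interval and its reflection contribute $O(\min(b,p/|r|)/p)$ to $\hat h(r/p)$. By Hoeffding's inequality and a union bound, the signs can be chosen so that
\[
|\hat h(r/p)|\le c\sqrt{\frac{\log p}{pb}}\ \min\Big(b,\frac p{|r|}\Big)\qquad\text{for all }0<|r|<p/2 .
\]

For $d\in\Z_p^*$ and every $m$, we have
\[
|S_h(d,m)|\le M(d):=\sum_{0<|r|<p/2}\frac{|\hat h(r/p)|}{|\sin(\pi rd/p)|}.
\]
The average $\overline M$ and the maximum $M_*$ of $M$ satisfy
\[
\overline M\le c\sqrt{p/b}\,(\log p)^{5/2},\qquad M_*\le c\sqrt{pb}\,(\log p)^{3/2}.
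\]

Choose $a_0,\dots,a_{k-1}\in\Z_p^*$ uniformly and independently. Since $\exp(t)\le1+2t$ on $[0,1]$, the expectation of $\sum_d\exp\big(\sum_jM(a_jd)/M_*\big)$ is at most $p\exp(2k\overline M/M_*)$. Some choice therefore satisfies, for all $d\in\Z_p^*$,
\[
\sum_{j<k}M(a_jd)\le2k\overline M+M_*\log p\le c\,(k+\sqrt{kp})(\log p)^{5/2}.
\]

Define $y(0)=0$, and $y(p^jx)=h(a_jx)$ for $p\nmid x$ and $0\le j<k$. For $p\nmid d$, we have
\[
S_y(p^id,m)=\sum_{i\le j<k}S_h\big(a_jd,\lfloor m/p^{j-i}\rfloor\big).
\]
So $y$ is a block with the required discrepancy. \qed
\end{proof}

Every prime factor of $n$ is at most $F(n)^2$. Hence Proposition~\ref{prop:upper} and \eqref{eq:sub} give the upper bound of Theorem~\ref{thm:main}.

\section{Results}\label{sec:results}

For the lower bound, we must show that the contributions found in Section~\ref{sec:structure} add up along a single progression. In both cases, their sum will be the linear term of a polynomial that is bounded by the discrepancy on $[0,1]$.

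\begin{lemma}\label{lem:der}
Let $D\ge1$, and let $G$ be a real polynomial with $|G|\le D$ on $[0,1]$ and $|G|\le X^7$ on the complex disc $|t|\le1/3$. Then $|G'(0)|\le cD\ell^2$.
\end{lemma}

\begin{proof}
By Cauchy's estimate, the coefficient of $t^j$ is at most $3^jX^7$ in absolute value. Truncating $G$ at degree $J=\lceil7\log_2X\rceil$ thus changes it by at most $1$ on $[0,1/6]$. Markov's inequality for the derivative of a polynomial on this interval gives $|G'(0)|\le12J^2(D+1)$. \qed
\end{proof}

\begin{proposition}\label{prop:log}
Under assumption \eqref{eq:ass}, we have $D\ge\ell^{-c}\tau_*^{-4}\log n$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:large} to each $L=\exp(17j\ell^2)<n$ with $j=0,1,2,\dots$. We obtain $J\ge(\log n)/(17\ell^2)$ classes $v_j$ with $|y[v_j]|\ge\eta:=\ell^{-c}\tau_*^{-4}$. Their moduli satisfy $q_{j+1}\ge3q_j$, and $q_0\ge3$ because $y$ has mean $0$. By \eqref{eq:corr}, there are complex numbers $\zeta_j$ of absolute value $1$ such that $\zeta_j\,\E\Psi\chi_{v_j}\ge\eta/2\pi$. Put
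\[
\Pi_t=\prod_j\big(1+t\,\mathrm{Re}(\zeta_j\chi_{v_j})\big),\qquad G(t)=\E\,\Psi\,\Pi_t .
\]

The $3^J$ sums $\sum_j\epsilon_j/q_j$ with $\epsilon_j\in\{0,\pm1\}$ are distinct and lie in $(-1/2,1/2)$. So, for fixed $a$ and complex $|t|\le1$, the function $m\mapsto\Pi_t(a,m)$ has mean $1$, and all its Fourier coefficients have absolute value at most $1$. By \eqref{eq:wiener}, $|G(t)|\le X^7$ for these $t$. For $t\in[0,1]$, we also have $\Pi_t\ge0$, and hence $|G(t)|\le D$. Lemma~\ref{lem:der} now gives $J\eta/2\pi\le G'(0)\le cD\ell^2$. \qed
\end{proof}

The second bound uses Rudin's inequality \cite{rudin} (see also \cite[Chapter~4]{tv}), which states the following. Suppose that no nontrivial combination of $\theta_1,\dots,\theta_J\in\frac1n\Z/\Z$ with coefficients in $\{0,\pm1\}$ vanishes. If $|\zeta_j|=1$ for all $j$, then the function $\sum_j\zeta_je(\theta_jm)$ has $L^s$ norm at most $c\sqrt{sJ}$ for every $s\ge2$. Norms are taken with respect to uniform $m\in\Z_n$.

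\begin{proposition}\label{prop:sqrt}
Let $P$ be sufficiently large, and let $n=(p_1\cdots p_K)^k$, where $k\le P$ and the $p_i$ are distinct primes in $[P,2P)$. Then $\cD(n)>K\sqrt{kP}/(\log P)^4$.
\end{proposition}

\begin{proof}
Suppose that a block $y$ has discrepancy $D\le K\sqrt{kP}/(\log P)^4$. Then \eqref{eq:ass} holds with $X=P^3$. Let $E_p$ denote averaging over the coordinate $a_p=a\bmod p^k$, and define
\[
G_p=(1-E_p)\prod_{p'\ne p}E_{p'}\,\Psi,\qquad T_t=\prod_{p\mid n}\big(t+(1-t)E_p\big).
\]
The function $G_p$ is real, depends only on $a_p$ and $m$, and has mean $0$ in $a_p$.

For fixed $(a,m)$, the polynomial $t\mapsto T_t\Psi(a,m)$ is bounded by $D$ on $[0,1]$, and its derivative at $0$ is $\sum_pG_p(a_p,m)$. Next, let $|t|\le1/3$. An exponential $e(a\xi)$ is a product of exponentials in the separate variables $a_p$. A nonconstant factor has average $0$ or $-1/(p-1)$, so $t+(1-t)E_p$ maps it to a function bounded by $\frac13+\frac43\cdot\frac12=1$. A constant factor is unchanged. Hence $|T_t\Psi|\le X^7$ by \eqref{eq:wiener}.

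Lemma~\ref{lem:der} shows that $|\sum_pG_p|\le cD(\log P)^2$ everywhere. For fixed $m$, we may choose the $a_p$ to maximize all the terms at once, or to minimize them all at once. Therefore
\begin{equation}\label{eq:add}
\sum_{p\mid n}\max_{a_p}|G_p(a_p,m)|\le cD(\log P)^2\qquad\text{for every }m .
\end{equation}

For at least $K/2$ primes $p$, the property in Lemma~\ref{lem:one} holds for at least $k/2$ values of $j$. Fix such a prime, and let $q_j$ be the corresponding moduli. For $1\le z<p$, put
\[
H_z(m)=\E_a\,G_p(a_p,m)\,e(az/p).
\]
The class $v_z=(zq_j/p\bmod q_j)$ has $\chi_{v_z}=e(az/p-m/q_j)$. Averaging this function over $a$ has the same effect as averaging it over $z$. By \eqref{eq:corr}, it follows that
\[
\big|\E_mH_z(m)e(-m/q_j)\big|\ge\frac1{2\pi}\Big|\,y[v_z]-\frac1{p-1}\sum_{z'}y[v_{z'}]\Big| .
\]
Let $J_z$ be the number of these $j$ for which the left side is at least $1/8$. Lemma~\ref{lem:one} gives $\sum_zJ_z\ge0.2k(p-1)$.

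The moduli $q_j$ are exactly divisible by distinct positive powers of $p$, so Rudin's inequality applies to the frequencies $-1/q_j$. Suppose that $J_z\ge1$. Then $\|H_z\|_1\ge1/8$, while $\|H_z\|_\infty\le2D$. By H\"older's inequality,
\[
J_z/8\le c\sqrt{sJ_z}\;\|H_z\|_{s/(s-1)}\le c\sqrt{sJ_z}\;(16D)^{1/s}\,\|H_z\|_1 .
\]
Taking $s=\log P$ gives $\|H_z\|_1\ge c\sqrt{J_z/\log P}$, which also holds when $J_z=0$.

Parseval's identity modulo $p$ gives $\sum_z|H_z(m)|^2\le2\max_{a_p}|G_p(a_p,m)|^2$. By Minkowski's inequality,
\[
\sqrt2\;\E_m\max_{a_p}|G_p|\ge\E_m\Big(\sum_z|H_z|^2\Big)^{1/2}\ge\Big(\sum_z\|H_z\|_1^2\Big)^{1/2}\ge c\sqrt{\frac{kP}{\log P}} .
\]
Summing over these primes and using \eqref{eq:add}, we get $D\ge cK\sqrt{kP}/(\log P)^{5/2}$. For large $P$, this contradicts the assumption on $D$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Only the lower bound remains. Let $X=F(n)$. Since $\cD(n)\ge1$, we may assume that $X$ is large, and we may also assume that $\cD(n)\le X$.

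Sort the prime powers $p^r\,\|\,n$ according to the dyadic ranges $P\le p<2P$ and $k\le r<2k$. There are $O(\ell^2)$ groups. So some group, with primes $p_1,\dots,p_K$, satisfies
\[
K\big(k+\sqrt{kP}\,\big)\ge cX/\ell^2 .
\]
Note that $K\le P\le X^2$. Let $N=(p_1\cdots p_K)^k$. By \eqref{eq:mono}, it suffices to bound $\cD(N)$ from below, and an optimal block for any divisor of $N$ greater than $1$ satisfies \eqref{eq:ass}.

If $k\le P$, then $2P^2\ge cX/\ell^2$, so $P$ is large. Proposition~\ref{prop:sqrt} gives $\cD(N)\ge cX/\ell^6$.

If $k>P$, then $Kk\ge cX/\ell^2$. When $\log P\ge\sqrt\ell$, we apply Proposition~\ref{prop:log} to $N$, for which $\tau_*\le2^{8\sqrt\ell}$. When $\log P<\sqrt\ell$, we have $K\le\exp(\sqrt\ell)$, and we apply it to $p_1^k$, for which $\tau_*\le8\ell+1$. In both cases,
\[
\cD(N)\ge Kk\exp\big(-O(\sqrt\ell)\big)\ge X\exp\big(-O(\sqrt\ell)\big),
\]
as required. \qed
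\end{proof}

\begin{proof}[of Corollary~\ref{cor:log}]
We have $\log n=\sum_{p^k\|n}k\log p\le2F(n)\log F(n)$, so Theorem~\ref{thm:main} gives the first claim.

Let $x$ be as in the second claim, with discrepancy $C$. We show that $C\ge\cD(n)$, which is clear if $C\ge n/2$. Otherwise, set $y(0)=0$ and $y(i)=x_i$ for $0<i<n$. For $d\mid n$, the sum of $y$ on $d\Z_n$ equals
\[
\frac1n\Big(\sum_{i\le n^2/d}x_{id}-\sum_{i\le n}x_{in}\Big).
\]
This integer has absolute value at most $2C/n<1$, so $y$ is a block. Its discrepancy is attained with $d<n$ and $m<n/\gcd(d,n)$, and then $S_y(d,m)=\sum_{i\le m}x_{id}$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:count}]
The claim on the largest element follows from Corollary~\ref{cor:log} and $\cD(3^k)\le k$. For the other claims, Theorem~\ref{thm:main} lets us replace the condition $\cD(n)\le C$ by $F(n)\le C$.

If $F(n)\le C$, then $\sum_{i\le\omega(n)}\sqrt i\le C$, so $\omega(n)=O(C^{2/3})$. Each prime factor is at most $C^2$, and each exponent is at most $C$. This gives both upper bounds. Conversely, for large $C$, the product of the odd primes up to $C^{2/3}$ satisfies $F\le C$, as do all its divisors. Both this product and its number of divisors are $\exp(C^{2/3+o(1)})$. \qed
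\end{proof}

\section{Conclusions}

We have determined the least discrepancy mod $n$, for every odd $n\ge3$, up to a factor $\exp(O(\sqrt{\log F(n)}))$. This also bounds what the periodic construction can achieve. By \eqref{eq:sub} and Corollary~\ref{cor:count}, any succession of blocks whose discrepancies add up to $C$ multiplies the length of a sequence by at most $\exp(C^{1+o(1)})$. The blocks found in \cite{lgs} already give the factor $9^C$.

Our lower bounds use periodicity and do not apply to arbitrary $\pm1$ sequences. They also leave open whether $\cD(n)\ge c\log n$ for all odd $n$, and whether any block improves on the base $9$.

\end{document}
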